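\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{parskip}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{flushleft}
{\LARGE\bf Calibrating the Functional Chi-Square Test without the Uniformity Assumption}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

Provided that the effect variable is uniformly distributed, the \textsc{FunChisq} statistic of an $r\times s$ contingency table has a chi-square null limit. Here we remove this assumption. We prove that the largest limiting probability of exceeding any $x>0$, over all independent pairs of variables, is exactly $\max_{2\le k\le s}P(\chi^2_{(r-1)(k-1)}>kx/s)$, and that it is attained only by effects that are uniform on a subset of their levels. At significance levels up to $1/4$ the convergence is uniform in both table dimensions. We also find the exact supremum of the null moment generating function over all sample sizes, which yields $p$-values that need no asymptotics.

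\section{Introduction}

A network inference method must assign significance to many pairs of variables whose marginal distributions are unknown. \citet{ZS} proposed the functional chi-square test, \textsc{FunChisq}, to detect a dependency $f:X\to Y$. Their main theorem states that the statistic is asymptotically chi-square when $Y$ is uniform given $X$.

The absence of an interaction, however, means only that $Y$ is independent of $X$, and a quantized gene may occupy its levels very unevenly. The limit is then a weighted sum of chi-squares whose weights depend on the unknown distribution of $Y$ \citep{LM}. Our problem is to determine how large the statistic can be by chance when nothing but independence is assumed.

We solve this problem for every table size and every threshold. The answer contains the original chi-square distribution and identifies the exact range in which it remains valid without uniformity. Beyond that range it gives the smallest valid replacement. Because reported $p$-values can be far smaller than the error of any central limit approximation, we also solve the corresponding extremal problem for exponential moments at finite sample sizes.

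\section{Methods}

\subsection{The functional chi-square test under independence}

Let $[n_{ij}]$ be an $r\times s$ table, $r,s\ge2$, with row sums $n_{i\cdot}\ge1$, column sums $n_{\cdot j}$ and total $n$. The functional chi-square is
\begin{equation}\label{eq:T}
T=\chi^2(f:X\to Y)=\sum_{i=1}^r\sum_{j=1}^s\frac{(n_{ij}-n_{i\cdot}/s)^2}{n_{i\cdot}/s}-\sum_{j=1}^s\frac{(n_{\cdot j}-n/s)^2}{n/s}.
\end{equation}
We condition on the observed values of $X$. Under $P_q$, the $n$ values of $Y$ are independent with common distribution $q=(q_1,\dots,q_s)$. Our null hypothesis allows every probability vector $q$. Put
\[
\nu=r-1,\qquad d=(r-1)(s-1),\qquad \delta=\frac1r\sum_{i=1}^r\frac1{n_{i\cdot}},
\]
and define
\begin{equation}\label{eq:H}
H_k(x)=P\Big(\chi^2_{\nu(k-1)}>\frac{kx}{s}\Big),\qquad H(x)=\max_{2\le k\le s}H_k(x).
\end{equation}
The original $p$-value is $H_s(T)$. We propose $H(T)$.

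\subsection{Properties}

We establish five properties, the first being the main result.

\begin{description}
\item[Least favorable distribution:] For all $r,s\ge2$ and $x>0$,
\[
\sup_q P_q(T>x)\longrightarrow H(x)\qquad\text{as }\min_i n_{i\cdot}\to\infty .
\]
A fixed $q$ attains this limit if and only if it is uniform on $k$ levels for a maximizing $k$ in Eq.~(\ref{eq:H}). See Theorem~\ref{thm:main} in Appendix~\ref{app:lf}. In particular, $H$ is the smallest non-increasing function that turns $T$ into an asymptotically valid $p$-value.

\item[Range of the chi-square law:] If $s=2$, then $H=H_s$. If $s\ge3$, there is a single finite threshold $x^*\ge d\,s^2/(s-1)^2$ such that $H(x)=H_s(x)$ exactly when $x\le x^*$. For $x\ge2rs$ we have $H(x)=H_2(x)$. See Corollary~\ref{cor:range}.

\item[Uniformity in table size:] There is an absolute constant $C$ such that, for all $r$, $s$ and row sums,
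\[
\Big|\sup_qP_q(T>x)-H(x)\Big|\le C\delta^{1/10}\qquad\text{whenever }H(x)\le\tfrac14 .
\]
No condition on expected cell counts is needed. See Theorem~\ref{thm:unif} in Appendix~\ref{app:unif}.

\item[Exact exponential moments:] For $0\le\theta<1/s$,
\[
\sup_{n_{1\cdot},\dots,n_{r\cdot}}\ \sup_q\ \E_q e^{\theta T}=\max_{2\le k\le s}\Big(1-\frac{2s\theta}{k}\Big)^{-\nu(k-1)/2}.
\]
See Theorem~\ref{thm:mgf} in Appendix~\ref{app:finite}.

\item[Finite-sample tails:] If $z=2x/(s\nu)\ge5$, then for every $q$ and all row sums,
\begin{equation}\label{eq:tail}
P_q(T\ge x)\le(ze^{1-z})^{\nu/2}\le3z\sqrt\nu\,H(x).
\end{equation}
See Corollary~\ref{cor:tail}.
\end{description}

\subsection{An example}

For a $3\times3$ table,
\[
H(x)=\max\{e^{-x/3},\ (1+x/2)e^{-x/2}\},\qquad x^*\approx11.42,\qquad H(x^*)\approx0.022 .
\]
The table with rows $(5,1,1)$, $(1,5,0)$, $(5,1,1)$ in \citet{ZS} has $T=10.04<x^*$. Its asymptotic $p$-value of $0.040$ therefore stands without the uniformity assumption. Multiplying all counts by ten gives $T=100.43$. The original $p$-value is then $8.0\times10^{-21}$, whereas $H(T)=2.9\times10^{-15}$. The finite-sample $p$-value from Eq.~(\ref{eq:tail}) is $2.6\times10^{-13}$.

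\section{Results}

Evaluating $H$ at a chi-square critical value gives the exact limiting size of the original test under independence. Table~\ref{tab:size} lists several cases.

\begin{table}[htbp]
\centering
\caption{Limiting size of the original test for $r=3$. The number of levels in the least favorable distribution is in parentheses.}
\label{tab:size}
\begin{tabular}{cccc}
\toprule
Nominal level & $s=3$ & $s=5$ & $s=9$\\
\midrule
0.05 & 0.050 (3) & 0.054 (3) & 0.069 (4)\\
0.01 & 0.012 (2) & 0.018 (2) & 0.031 (3)\\
0.001 & 0.0021 (2) & 0.0054 (2) & 0.013 (2)\\
\bottomrule
\end{tabular}
\end{table}

Rows and columns act in opposite directions. At a fixed level the critical value is $d+O(\sqrt d)$. For fixed $s$ and large $r$ this is below $x^*$, so the original test has exactly its nominal limiting size. For fixed $r$ and $s\to\infty$, the central limit theorem shows that $H_k$ at the critical value tends to $1/2$ when $k=\lceil\sqrt s\,\rceil$. The size is then at least $1/2-o(1)$, however small the nominal level.

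\section{Discussion}

\subsection{Related work on the null distribution}

The statistic $T$ is $2s$ times the between-group sum of squares of \citet{LM}, to whom the weighted chi-square limit for fixed $q$ is due. Sharp convergence rates for quadratic forms, such as those of \citet{GZ}, describe the approach to such a limit and do not compare the limits for different $q$.

The exact functional test \citep{ZhS,NZS} conditions on both margins, and \citet{KS} adapt the statistic to reduce its biases. These methods, like estimating the weights, use more than the value of $T$ and can be less conservative at a particular $q$. We determine the significance carried by $T$ itself. For $s=2$ and uniform $q$, \citet{Pin} gives a constant-factor tail comparison, which is stronger than Eq.~(\ref{eq:tail}) in that case.

\subsection{Related work on extremal probabilities}

The closest mathematical predecessor is \citet{SB}, who maximized the tail of a Gaussian quadratic form with given trace. \citet{RSA} treated gamma variables at thresholds outside an interval around the mean. \citet{BB} and \citet{Hal} also constrain the largest weight, again in a tail region. These constraints do not capture multinomial covariances. For instance, the trace alone leads to the far-tail bound $P(\chi^2_\nu>x/(s-1))$, while the exact answer is $P(\chi^2_\nu>2x/s)$. Uniform distributions on subsets are also known to be the worst case for a Bonferroni bound on multinomial proportions \citep{Tho}.

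From \citet{SB} we borrow the strategy of combining first-order conditions with unimodality to reduce the number of distinct weights. The new ingredients are an integral constraint satisfied by every multinomial spectrum (Lemma~\ref{lem:spec}) and the solution of the extremal problem under this nonlinear constraint at all thresholds. The finite-sample theorem rests on the inverse logarithmic Sobolev inequality of \citet{AKSW}.

\subsection{Implications for network inference}

Since $H$ is decreasing, recalibration preserves the ranking of tables of equal size, and with it the preference of \textsc{FunChisq} for functional patterns. It does affect comparisons across sizes. As $x\to\infty$, $\log H_s(x)/\log H(x)\to s/2$, so the original logarithmic $p$-value favors finely quantized effects.

\subsection{Future work}

We do not claim that the exponent $1/10$ is optimal. We also leave open whether the factor $3z\sqrt\nu$ in Eq.~(\ref{eq:tail}) can be replaced by an absolute constant in the comparison of $P_q(T\ge x)$ with $H(x)$.

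\appendix

\section{The functional chi-square as a quadratic form}

Throughout, $C$ denotes an absolute constant that may change from line to line. Index the observations by $l=1,\dots,n$. Let $\xi_l=e_{Y_l}-q$, where $e_1,\dots,e_s$ is the standard basis of $\R^s$. These vectors are independent and centered, with covariance
\[
\Sigma_q=\diag(q)-qq^\top .
\]
This matrix annihilates $\mathbf 1$. Let $\lambda(q)\in[0,\infty)^{s-1}$ list its remaining eigenvalues. If $q$ is uniform on $k$ levels, then $k-1$ of them equal $1/k$ and the others vanish.

\begin{proposition}\label{prop:form}
There are vectors $v_l\in\R^\nu$ with $\sum_lv_lv_l^\top=I$ and $\sum_l|v_l|^4\le2\nu\delta$ such that
\[
U:=T/s=\Big|\sum_lv_l\otimes\xi_l\Big|^2 .
\]
Replacing the $\xi_l$ by independent $N(0,\Sigma_q)$ vectors gives a variable $U^*$ distributed as $\sum_j\lambda_j(q)\chi^2_{\nu,j}$, where the $\chi^2_{\nu,j}$ are independent chi-squares with $\nu$ degrees of freedom.
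\end{proposition}

\begin{proof}
The matrix $\Pi_{ll'}=\mathbf 1\{X_l=X_{l'}\}/n_{X_l\cdot}-1/n$ is an orthogonal projection of rank $\nu$ with $\Pi\mathbf 1=0$. Expanding Eq.~(\ref{eq:T}),
\[
\frac Ts=\sum_{i,j}\frac{n_{ij}^2}{n_{i\cdot}}-\sum_j\frac{n_{\cdot j}^2}{n}
=\sum_{l,l'}\Pi_{ll'}\langle e_{Y_l},e_{Y_{l'}}\rangle=\sum_{l,l'}\Pi_{ll'}\langle\xi_l,\xi_{l'}\rangle .
\]
Factor $\Pi_{ll'}=\langle v_l,v_{l'}\rangle$ with $\sum v_lv_l^\top=I$. Since $|v_l|^2\le1/n_{X_l\cdot}$, we have $\sum|v_l|^4\le r\delta\le2\nu\delta$. The Gaussian sum has covariance $I\otimes\Sigma_q$, which gives the last claim.
\end{proof}

For a nonzero $\lambda\in[0,\infty)^N$ with largest entry $\lambda_{\max}$, define
\[
J(\lambda)=\int_0^{1/\lambda_{\max}}\prod_{i=1}^N(1-t\lambda_i)\,dt .
\]
The function $J$ is continuous and homogeneous of degree $-1$, and
\begin{equation}\label{eq:Jb}
\frac1{(N+1)\lambda_{\max}}\le J(\lambda)\le\frac1{2\lambda_{\max}} .
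\end{equation}

\begin{lemma}\label{lem:spec}
Let $p(t)=\prod_j(1-tq_j)$. Then $\det(I-tΣ_q)=-p'(t)$. If $q$ is not a point mass, then $J(\lambda(q))\ge1$. For every $q$, $\Sigma_q\preceq I/2$ and $\tr\Sigma_q^2\le\sum_jq_j^2$.
\end{lemma}

\begin{proof}
The rank-one determinant formula and $\sum q_j=1$ give
\[
\det(I-t\Sigma_q)=p(t)\Big(1+\sum_j\frac{tq_j^2}{1-tq_j}\Big)=p(t)\sum_j\frac{q_j}{1-tq_j}=-p'(t).
\]
As $0\preceq\Sigma_q\preceq\diag(q)$, monotonicity of eigenvalues gives the trace bound and $\lambda_{\max}\le q_{\max}$. Hence $J\ge p(0)-p(1/q_{\max})=1$, and Eq.~(\ref{eq:Jb}) gives $\lambda_{\max}\le1/2$. For a point mass, $\Sigma_q=0$.
\end{proof}

The next proposition applies Lindeberg replacement in the manner of \citet{MOO}.

\begin{proposition}\label{prop:lind}
Let $\kappa=\sum_jq_j^2$ and $\sigma^2=\nu\kappa$. Both $U$ and $U^*$ have mean $\nu-\sigma^2$ and variance at most $C\sigma^2$. For all $y\in\R$ and $b>0$,
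\[
P(U^*>y+b)-R\le P_q(U>y)\le P(U^*>y-b)+R,\qquad R=C\sqrt\delta\Big(\frac\sigma b+\frac{\sigma^2}{b^3}\Big).
\]
\end{proposition}

\begin{proof}
Split each quadratic form into its diagonal and off-diagonal parts. The diagonal part has mean $\nu\tr\Sigma_q=\nu-\sigma^2$. The variable $|\xi_l|^2=1-2q_{Y_l}+\kappa$ has variance at most $4\kappa$, and its Gaussian counterpart has variance $2\tr\Sigma_q^2\le2\kappa$. So each diagonal part has variance at most $8\delta\sigma^2$. Each off-diagonal part is centered with variance $2\sum_{l\ne l'}\Pi_{ll'}^2\tr\Sigma_q^2\le2\sigma^2$. Since $\delta\le1$, the moment claims follow.

Let $\psi$ be a smooth function that increases from $0$ to $1$ over an interval of length $b$, with $|\psi'|\le C/b$ and $|\psi'''|\le C/b^3$. Replacing the diagonal parts by their mean changes $\E\psi(U)$ and $\E\psi(U^*)$ by at most $C\sqrt\delta\,\sigma/b$.

In the off-diagonal part, replace the vectors by Gaussian ones, one at a time. At step $l$ the exchanged vector $\eta$ enters only through $2\langle\eta,V\rangle$, where $V=\sum_{l'\ne l}\Pi_{ll'}\eta_{l'}$ and each $\eta_{l'}$ is of either type. For independent vectors $\eta,\eta'$ of either type,
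\[
\E\langle\eta,\eta'\rangle^2=\tr\Sigma_q^2\le\kappa,\qquad \E\langle\eta,\eta'\rangle^4\le9\kappa .
\]
Indeed, if both are discrete, then $|\langle\eta,\eta'\rangle|\le2$. If $\eta'$ is Gaussian, the fourth moment is $3\E(\eta^\top\Sigma_q\eta)^2$. This is at most $3\kappa$ for discrete $\eta$, because then $\eta^\top\Sigma_q\eta\le1$, and at most $9\kappa^2$ for Gaussian $\eta$.

Given $\eta$, the summands of $\langle\eta,V\rangle$ are independent and centered, and $\sum_{l'}\Pi_{ll'}^2=|v_l|^2$. Therefore $\E\langle\eta,V\rangle^2\le\kappa|v_l|^2$ and $\E\langle\eta,V\rangle^4\le27\kappa|v_l|^4$. By Cauchy--Schwarz, $\E|\langle\eta,V\rangle|^3\le C\kappa|v_l|^3$.

The two versions of $\eta$ have the same first two moments. Taylor's formula thus bounds the total replacement error by $C\kappa b^{-3}\sum_l|v_l|^3$, and $\sum|v_l|^3\le(\nu\cdot2\nu\delta)^{1/2}$. Choosing the interval to be $[y-b,y]$ and then $[y,y+b]$ completes the proof.
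\end{proof}

\section{The least favorable null distribution}\label{app:lf}

In this appendix $a>0$ and $y>0$ are arbitrary, and all gamma variables have unit scale. We first study the path within $\{J=1\}$ that joins $m$ equal weights to $m+1$ equal weights. The proof bounds the inverse of a ratio of Kummer functions; \citet{SK} give related bounds.

\begin{lemma}\label{lem:path}
Let $m\ge1$, and let $V_1,V_2$ be independent gamma variables with shapes $ma$ and $a$. For $0\le u\le1$ put
\[
c(u)=\frac{m+2-u}{(m+1)(m+2)},\qquad F(u)=P\big(c(u)(V_1+uV_2)>y\big).
\]
Then $F$ has no local maximum in $(0,1)$. It is strictly increasing if $y\le a(m+2)/(m+1)$, and strictly decreasing if $y\ge((m+1)a+1)/m$.
\end{lemma}

\begin{proof}
\emph{Step 1: the sign of $F'$.} Let $0<u<1$ and $Q=c(V_1+uV_2)$. Given $Q=y$, the variable $B=cV_1/y$ has density proportional to
\[
b^{ma-1}(1-b)^{a-1}e^{zb}\quad(0<b<1),\qquad z=\frac{y(1-u)}{uc}.
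\]
Let $\beta(z)$ be the mean of this density, so that $\beta'(z)>0$ is its variance. The odds $O=\beta/(1-\beta)$ increase from $m$ to $\infty$ as $z$ runs over $[0,\infty)$. Denote the inverse function by $Z$.

The derivative $F'(u)$ equals the density of $Q$ at $y$ times $\E[c'V_1+(uc)'V_2\mid Q=y]$. It is therefore a positive multiple of $\rho(1-\beta)-\beta$, where
\[
\rho=\frac{m+2}{u}-2\in(m,\infty).
\]
So $F'(u)$ has the sign of $Z(\rho)-z$. Substituting $u=(m+2)/(\rho+2)$ gives $z=y\frac{m+1}{m+2}\zeta(\rho)$ with $\zeta(\rho)=(\rho-m)(\rho+2)/(\rho+1)$. Hence
\begin{equation}\label{eq:sign}
\operatorname{sign}F'(u)=\operatorname{sign}\Big(\frac{Z(\rho)}{\zeta(\rho)}-y\,\frac{m+1}{m+2}\Big).
\end{equation}

\emph{Step 2: $Z/\zeta$ is strictly decreasing.} Define
\[
g(\rho)=\frac{(\rho-m)(\rho+1)}{\rho},\qquad h(\rho)=\rho+\frac{m+2}{\rho+2}.
\]
Integrating the derivative of $b^{ma}(1-b)^ae^{zb}$ over $(0,1)$ yields
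\[
ma(1-\beta)-a\beta+z\big(\beta(1-\beta)-\beta'\big)=0 .
\]
After division by $\beta(1-\beta)$ this reads $zO'/O=z-ag(O)$. Thus $Z>ag$ on $(m,\infty)$, and we obtain the first of the identities
\begin{equation}\label{eq:ode}
\frac{\rho Z'}{Z}=\frac1{Z-ag},\qquad \frac{\rho\zeta'}{\zeta}=\frac hg .
\end{equation}
The second follows by differentiating $\zeta$. It remains to show that $Z>Z_0:=ag+g/h$ on $(m,\infty)$.

For $\rho>m$ we have $g>0$, $h'>0$ and $\rho g'=\rho+m/\rho<h$. Consequently
\[
\rho Z_0'=a\rho g'+\frac{\rho g'}{h}-\frac{\rho gh'}{h^2}<ah+1 .
\]
At any $\rho>m$ where $Z\le Z_0$, Eq.~(\ref{eq:ode}) gives
\[
\rho Z'=1+\frac{ag}{Z-ag}\ge1+ah>\rho Z_0' .
\]
Also $Z(m)=Z_0(m)=0$. If $Z\le Z_0$ at some $\rho_1>m$, then $Z-Z_0$ has positive derivative at $\rho_1$, so it attains a negative minimum over $[m,\rho_1]$ at an interior point. Its derivative there would be both zero and positive. Hence $Z>Z_0$.

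\emph{Step 3: conclusion.} Since $\rho$ decreases with $u$, the expression in parentheses in Eq.~(\ref{eq:sign}) is strictly increasing in $u$. So $F$ has no interior local maximum. The variance of the beta distribution gives $O'(0)=m/((m+1)a+1)$, and $\zeta'(m)=(m+2)/(m+1)$. Together with $g/\zeta=(\rho+1)^2/(\rho(\rho+2))>1$, this shows
\[
a<\frac{Z(\rho)}{\zeta(\rho)}<\frac{Z'(m)}{\zeta'(m)}=\frac{(m+1)a+1}{m}\cdot\frac{m+1}{m+2}.
\]
The two monotonicity claims now follow from Eq.~(\ref{eq:sign}).
\end{proof}

\begin{proposition}\label{prop:ext}
Let $\Gamma_1,\dots,\Gamma_N$ be independent gamma variables of shape $a$, and let $G(\lambda)=P(\sum_i\lambda_i\Gamma_i>y)$. Then $G$ attains its maximum over the nonzero $\lambda\in[0,\infty)^N$ with $J(\lambda)\ge1$. Every maximizer has, for some $1\le m\le N$, exactly $m$ nonzero entries, all equal to $1/(m+1)$.
\end{proposition}

\begin{proof}
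The set $\{J=1\}$ is compact by Eq.~(\ref{eq:Jb}), and $G$ is continuous on it. If $J(\lambda)>1$, then $J(\lambda)\lambda$ lies in this set and has a strictly larger value of $G$. So maximizers exist and satisfy $J=1$.

Fix a maximizer $\lambda$, discard its zero entries, and let $\lambda_1$ be the largest entry. Then $\lambda$ is an unconstrained maximizer, among positive vectors of the same length, of
\[
\widehat G(\lambda')=G\big(J(\lambda')\lambda'\big).
\]
Let $f$ be the density of $Q=\sum\lambda_i\Gamma_i$, extended by zero to the negative axis, and let $D(t)=\prod_i(1-t\lambda_i)$. A positive combination of independent gamma variables is a gamma variable times an independent Dirichlet average of the weights. Its density is therefore smooth jointly in the weights and the positive argument.

\emph{Step 1: first-order conditions.} For $0<u\le\lambda_1$ define
\[
\varphi(u)=\frac1u\int_0^\infty e^{-\tau/u}f(y-\tau)\,d\tau,\qquad
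\omega(u)=\int_0^{1/\lambda_1}\frac{tD(t)}{1-tu}\,dt .
\]
Thus $\varphi(u)$ is the density at $y$ of $Q$ plus an independent exponential variable of mean $u$. Taking Laplace transforms in $y$ shows that $\partial_iG=a\varphi(\lambda_i)$.

Because $D(1/\lambda_1)=0$, freezing the upper limit in $J(\lambda')$ at $1/\lambda_1$ causes an error $O(|\lambda'-\lambda|^2)$. So $J$ is differentiable at $\lambda$, even if $\lambda_1$ is repeated, and $\partial_iJ=-\omega(\lambda_i)$. Put
\[
\mu=\sum_i\lambda_i\varphi(\lambda_i)>0,\qquad \Delta=\varphi-\mu\omega .
\]
Then $\partial_i\widehat G=a\Delta(\lambda_i)$, so $\Delta(\lambda_i)=0$ for every $i$. By Tonelli's theorem,
\[
u\Delta(u)=\int_0^\infty e^{-\tau/u}K(\tau)\,d\tau,\qquad K(\tau)=f(y-\tau)-\mu w(\tau),\qquad w(\tau)=\int_0^{1/\lambda_1}tD(t)e^{t\tau}\,dt,
\]
and the first integral converges absolutely for $0<u\le\lambda_1$.

\emph{Step 2: $K$ is positive on a single interval.} Let $A(\tau)=f(y-\tau)/w(\tau)$ for $0<\tau<y$. Fix $\tau_0$ in this range and let $\vartheta=w'(\tau_0)/w(\tau_0)\in(0,1/\lambda_1)$. Since $w$ is log-convex,
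\[
A(\tau)\le A_0(\tau):=f(y-\tau)e^{-\vartheta(\tau-\tau_0)}/w(\tau_0),
\]
with equality at $\tau_0$. The function $x\mapsto e^{\vartheta x}f(x)$ is proportional to the density of $\sum_i\lambda_i\Gamma_i/(1-\vartheta\lambda_i)$. This law is self-decomposable, being a convolution of gamma laws, and every self-decomposable law is unimodal \citep{Yam}. So $A_0$ is unimodal. For $0<\tau'<\tau_0<\tau''<y$ it follows that
\[
\min\{A(\tau'),A(\tau'')\}\le\min\{A_0(\tau'),A_0(\tau'')\}\le A_0(\tau_0)=A(\tau_0).
\]
Hence $\{\tau\in(0,y):K(\tau)>0\}=\{A>\mu\}$ is an open interval $(\tau_1,\tau_2)$. It is nonempty because $\Delta(\lambda_1)=0$ and $K<0$ on $(y,\infty)$.

\emph{Step 3: at most one value lies below $\lambda_1$.} We use a sign-change argument of the kind in \citet{Kar}. Suppose $0<u<\lambda_1$ and $\Delta(u)=0$. Put $\gamma=1/u-1/\lambda_1>0$, and let $c_0+c_1\tau$ be the line that agrees with $e^{\gamma\tau}$ at $\tau_1$ and $\tau_2$. Then $c_1>0$, and $c_0+c_1\tau-e^{\gamma\tau}$ is positive on $(\tau_1,\tau_2)$ and negative outside $[\tau_1,\tau_2]$. Therefore
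\begin{align*}
0&<\int_0^\infty e^{-\tau/u}(c_0+c_1\tau-e^{\gamma\tau})K(\tau)\,d\tau\\
&=c_0u\Delta(u)+c_1u^2\big(\Delta(u)+u\Delta'(u)\big)-\lambda_1\Delta(\lambda_1)=c_1u^3\Delta'(u).
\end{align*}
Thus $\Delta'>0$ at every zero of $\Delta$ in $(0,\lambda_1)$, and there is at most one such zero.

\emph{Step 4: that value is not repeated.} Suppose two entries equal $u<\lambda_1$, and change them to $u+\epsilon$ and $u-\epsilon$. This multiplies $D(t)$ by $1-\epsilon^2t^2/(1-tu)^2$, so $J$ becomes $1-\epsilon^2\omega'(u)$. Write $\varphi_\epsilon$ for the function $\varphi$ of the perturbed vector. Then
\[
\frac{dG}{d\epsilon}=a\big(\varphi_\epsilon(u+\epsilon)-\varphi_\epsilon(u-\epsilon)\big)=2a\epsilon\varphi'(u)+o(\epsilon).
\]
The derivative of $c\mapsto G(c\lambda)$ at $c=1$ is $a\mu$. Hence $\widehat G$ changes by $a\epsilon^2\Delta'(u)+o(\epsilon^2)$. By Step 3 this is positive for small $\epsilon\neq0$, contradicting maximality.

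\emph{Step 5: no value lies below $\lambda_1$.} If the entries are not all equal, they now consist of $m$ copies of $\lambda_1$ and one entry $u\lambda_1$ with $0<u<1$. For such vectors
\[
J=\frac1{\lambda_1}\int_0^1(1-t)^m(1-ut)\,dt=\frac{c(u)}{\lambda_1}.
\]
So $\lambda$ is an interior point of the path in Lemma~\ref{lem:path}, and that path lies in $\{J=1\}$. The lemma rules out a maximum there. All entries are therefore equal. If there are $m$ of them, $J=1$ forces the value $1/(m+1)$.
\end{proof}

\begin{theorem}\label{thm:main}
For all $r,s\ge2$, $x>0$ and every probability vector $q$,
\begin{equation}\label{eq:env}
P(sU^*>x)\le H(x),
\end{equation}
with equality if and only if $q$ is uniform on $k\ge2$ levels and $H_k(x)=H(x)$. For fixed $r,s$ and $\min_in_{i\cdot}\to\infty$,
\[
P_q(T>x)\to P(sU^*>x)\qquad\text{and}\qquad\sup_qP_q(T>x)\to H(x).
\]
\end{theorem}

\begin{proof}
If $q$ is a point mass, then $U^*=0$ and Eq.~(\ref{eq:env}) is strict. Otherwise $J(\lambda(q))\ge1$ by Lemma~\ref{lem:spec}. Apply Proposition~\ref{prop:ext} with $a=\nu/2$, $N=s-1$ and $y=x/(2s)$. Then $G(\lambda(q))=P(sU^*>x)$, and the vector with $k-1$ nonzero entries $1/k$ has $G=H_k(x)$. This proves Eq.~(\ref{eq:env}) and shows that the stated distributions attain it.

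Conversely, equality forces $\lambda(q)$ to be such a vector with $H_k(x)=H(x)$. Lemma~\ref{lem:spec} then gives $-p'(t)=(1-t/k)^{k-1}$. As $p(0)=1$, we get $p(t)=(1-t/k)^k$, so $q$ is uniform on $k$ levels.

Finally, $\sigma^2\le\nu$ and $\delta\to0$. For each fixed $b$, the error $R$ in Proposition~\ref{prop:lind} therefore tends to zero uniformly in $q$. Letting $b\downarrow0$ gives both limits, since both limiting tails are continuous at $x>0$.
\end{proof}

For $q$ uniform on all $s$ levels, $sU^*\sim\chi^2_d$, which is the theorem of \citet{ZS}.

\begin{corollary}\label{cor:range}
For $s\ge3$ there is a number $x^*$ with
\[
\frac{d\,s^2}{(s-1)^2}\le x^*\le\frac{s(d+2)}{s-2}
\]
such that $H(x)=H_s(x)$ if and only if $x\le x^*$. Moreover, $H(x)=H_2(x)$ for $x\ge2rs$.
\end{corollary}

\begin{proof}
For $k<s$, the ratio $H_s'/H_k'$ is proportional to $x^{\nu(s-k)/2}e^{-(1-k/s)x/2}$. It is strictly log-concave and vanishes at both ends of $(0,\infty)$. Being a ratio of probability densities, it exceeds one somewhere. Thus $H_s-H_k$ increases, decreases and increases again, starting and ending at zero. It has a single positive zero, where it changes from positive to negative. Let $x^*$ be the smallest of these zeros over $k$.

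Lemma~\ref{lem:path} with $m=k-1$, $a=\nu/2$ and $y=x/(2s)$ has $F(0)=H_k(x)$ and $F(1)=H_{k+1}(x)$. It gives
\[
H_k(x)<H_{k+1}(x)\ \text{ if }x\le\frac{s\nu(k+1)}k,\qquad
H_k(x)>H_{k+1}(x)\ \text{ if }x\ge\frac{s(\nu k+2)}{k-1}.
\]
Both thresholds decrease in $k$. Taking $k=s-1$ gives the bounds on $x^*$. At $k=2$ the second threshold is $2rs$, which gives the last claim.
\end{proof}

\section{Uniformity in the size of the table}\label{app:unif}

\begin{theorem}\label{thm:unif}
For all $r,s\ge2$, all row sums and every $x$ with $H(x)\le1/4$,
\[
\Big|\sup_qP_q(T>x)-H(x)\Big|\le C\delta^{1/10}.
\]
\end{theorem}

\begin{proof}
Put $y=x/s$, $\mu_0=\nu(1-1/s)$ and $\sigma_0=\max\{1,\sqrt{\nu/s}\}$. We first show that
\begin{equation}\label{eq:gap}
y\ge\mu_0+\sigma_0/400 .
\end{equation}
Let $f_a$ be the gamma density of shape $a$. The mode of $f_{a+1}$ is $a$, so
\[
\int_{a+1}^\infty f_{a+1}-\int_a^\infty f_a=f_{a+1}(a)-\int_a^{a+1}f_{a+1}>0 .
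\]
Hence $P(\chi^2_j>j)\ge\min\{P(\chi^2_1>1),e^{-1}\}>0.31$ for all $j\ge1$. By Stirling's bound, the density of $\chi^2_j$ on $[j,\infty)$ is at most $(4\pi j)^{-1/2}$. It follows that $P(\chi^2_j>j+\sqrt j/5)>1/4$.

Take $k=\min\{s,400\nu\}$ and $j=\nu(k-1)\ge\nu k/2$. Since $H_k(x)\le1/4$, we obtain $y\ge\nu-\nu/k+\frac1{10}\sqrt{\nu/k}$. If $k=s$, this is at least $\mu_0+\sigma_0/200$. If $k<s$, it equals $\nu+1/400$, and $\sigma_0=1$. This proves Eq.~(\ref{eq:gap}).

Let $\epsilon=\delta^{1/10}$ and $b=\epsilon\sigma_0$. We may assume $\epsilon\le1/800$. Every variable $\chi^2_{\nu(k-1)}/k$ with $2\le k\le s$ has a non-increasing density on $[\mu_0,\infty)$. That density is therefore at most $800/\sigma_0$ beyond $\mu_0+\sigma_0/800$. By Eq.~(\ref{eq:gap}),
\begin{equation}\label{eq:lip}
|H(x\pm sb)-H(x)|\le800\epsilon .
\end{equation}

We claim that, for every $q$,
\[
P(U^*>y+b)-C\epsilon\le P_q(U>y)\le P(U^*>y-b)+C\epsilon .
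\]
If $\sigma^2\le\sigma_0^2/\epsilon$, this follows from Proposition~\ref{prop:lind}, since $R\le C\epsilon^5(\epsilon^{-3/2}+\epsilon^{-4})\le C\epsilon$. Otherwise $y$ exceeds the common mean $\nu-\sigma^2$ by at least $\sigma^2-\nu/s\ge\sigma^2/2$. Chebyshev's inequality then bounds both $P_q(U>y)$ and $P(U^*>y)$ by $C/\sigma^2\le C\epsilon$, and the claim holds again.

Taking suprema over $q$ and applying Theorem~\ref{thm:main} and Eq.~(\ref{eq:lip}) finishes the proof.
\end{proof}

\section{Bounds for every sample size}\label{app:finite}

\begin{lemma}\label{lem:laplace}
Let $W:\R^N\to\R$ be smooth, with $W(0)=0$, $\nabla W(0)=0$ and $cI\preceq\nabla^2W\preceq I$ for some $c>0$. If $\det\nabla^2W\ge D_0>0$ everywhere, then
\[
(2\pi)^{-N/2}\int e^{-W}\le D_0^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $e^{-\psi}$ be a smooth probability density with $\nabla^2\psi$ between two positive multiples of $I$. The inverse logarithmic Sobolev inequality \citep{AKSW} states that, for expectations under this density,
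\begin{equation}\label{eq:lsi}
2\E\psi+\E\log\det\nabla^2\psi\le N\log(2\pi e).
\end{equation}
We recall its short derivation from \citet{Cag}. Translate the barycenter to the origin. The functional Santal\'o inequality \citep[Theorem~2]{Leh} then gives $\int e^{-\psi^*}\le(2\pi)^N$, where $\psi^*$ is the Legendre transform. Changing variables by $\nabla\psi$ turns this integral into $\E[e^{2\psi-\langle x,\nabla\psi\rangle}\det\nabla^2\psi]$. Jensen's inequality and $\E\langle x,\nabla\psi\rangle=N$ give Eq.~(\ref{eq:lsi}).

For $b>0$ define
\[
M(b)=\int e^{-bW},\qquad L(b)=\log M(b)+\frac N2\log\frac b{2\pi}+\frac12\log D_0 .
\]
Apply Eq.~(\ref{eq:lsi}) to $\psi=bW+\log M(b)$. Here $\E\psi=\log M-b(\log M)'$ and $\det\nabla^2\psi\ge b^ND_0$. The result is $L-bL'\le0$, so $L(b)/b$ is non-decreasing. The bounds $c|x|^2/2\le W(x)\le|x|^2/2$ show that $L$ is bounded. Hence $L(1)\le\lim_{b\to\infty}L(b)/b=0$, which is the assertion.
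\end{proof}

The next lemma combines an extremal argument of \citet{Hoe} with a determinant inequality of the type used by \citet{Ball}.

\begin{lemma}\label{lem:det}
Let $0\le t<2$ and $m_s(t)=\min_{2\le k\le s}(1-t/k)^{k-1}$. For any probability vectors $q^{(1)},\dots,q^{(n)}$ on $s$ levels,
\[
\det\sum_lv_lv_l^\top\otimes(I-t\Sigma_{q^{(l)}})\ge m_s(t)^\nu .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:spec}, $\det(I-t\Sigma_q)=\sum_jq_j\prod_{i\ne j}(1-tq_i)$. This polynomial is symmetric and affine in each coordinate. Take a minimizer on the simplex with the smallest support. With $q_i+q_j$ and the other coordinates fixed, the polynomial is affine in $q_iq_j$. If $q_i\neq q_j$ were both positive, the slope would have to vanish, and we could merge the two masses to get a minimizer with smaller support. So the minimizer is uniform on some $k$ levels, with value $(1-t/k)^{k-1}$ if $k\ge2$ and value $1$ if $k=1$. Thus $\det(I-t\Sigma_q)\ge m_s(t)$ for all $q$.

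Let $\alpha_{lj}>0$ and $b_{lj}$ be the eigenvalues and orthonormal eigenvectors of $I-t\Sigma_{q^{(l)}}$. The vectors $z_{lj}=v_l\otimes b_{lj}$ satisfy $\sum z_{lj}z_{lj}^\top=I$, and the matrix in the statement is $A=\sum\alpha_{lj}z_{lj}z_{lj}^\top$. For a unit vector $e$, concavity of the logarithm gives $\log\langle e,Ae\rangle\ge\sum\langle z_{lj},e\rangle^2\log\alpha_{lj}$. Summing over an orthonormal eigenbasis of $A$,
\[
\log\det A\ge\sum_l|v_l|^2\log\det(I-t\Sigma_{q^{(l)}})\ge\nu\log m_s(t).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:mgf}
For $r,s\ge2$ and $0\le\theta<1/s$, the supremum of $\E_qe^{\theta T}$ over all $q$ and all row sums equals
\[
\max_{2\le k\le s}(1-2s\theta/k)^{-\nu(k-1)/2}.
\]
For $\theta\ge1/s$ the supremum is infinite.
\end{theorem}

\begin{proof}
Put $t=2s\theta<2$ and $\Lambda(h)=\log\E_qe^{\langle h,\xi_1\rangle}$. Then $\Lambda(0)=0$, $\nabla\Lambda(0)=0$ and $\nabla^2\Lambda(h)=\Sigma_{q^h}$, where $q^h_j\propto q_je^{h_j}$ is again a probability vector.

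Identify $\R^\nu\otimes\R^s$ with the $\nu\times s$ matrices. Gaussian (Hubbard--Stratonovich) linearization of the square in Proposition~\ref{prop:form} gives
\[
\E_qe^{tU/2}=(2\pi)^{-\nu s/2}\int e^{-W(B)}\,dB,\qquad W(B)=\frac{|B|^2}2-\sum_l\Lambda(\sqrt t\,B^\top v_l).
\]
Both $W$ and its gradient vanish at zero. With $h_l=\sqrt t\,B^\top v_l$,
\[
\nabla^2W(B)=\sum_lv_lv_l^\top\otimes(I-t\Sigma_{q^{h_l}}).
\]
This lies between $(1-t/2)I$ and $I$ by Lemma~\ref{lem:spec}. Lemmas~\ref{lem:laplace} and~\ref{lem:det} now give $\E_qe^{\theta T}\le m_s(t)^{-\nu/2}$, which is the required upper bound.

If $q$ is uniform on $k$ levels and the row sums grow, then $T$ converges in distribution to $(s/k)\chi^2_{\nu(k-1)}$. Fatou's lemma gives the matching lower bound. Taking $k=2$ gives the claim for $\theta\ge1/s$.
\end{proof}

\begin{corollary}\label{cor:tail}
If $z=2x/(s\nu)\ge5$, then for all $q$ and all row sums,
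\[
P_q(T\ge x)\le(ze^{1-z})^{\nu/2}\le3z\sqrt\nu\,H(x).
\]
\end{corollary}

\begin{proof}
We first show that $m_s(t)=1-t/2$ for $8/5\le t<2$. Expand
\[
-(k-1)\log\Big(1-\frac tk\Big)=t+\sum_{j\ge1}\Big(\frac t{j+1}-\frac1j\Big)\Big(\frac tk\Big)^j .
\]
At $t=8/5$ the first coefficient is $-1/5$ and all others are at most $1/10$. For $k\ge3$ we have $t/k\le8/15$, so the sum is at most $(t/k)(-1/5+8/70)<0$. Thus $(1-t/k)^{k-1}>e^{-8/5}>1/5=1-t/2$ at this point. The convex function $(1-t/k)^{k-1}-(1-t/2)$ vanishes at $0$ and is positive at $8/5$, so it stays positive up to $2$.

Markov's inequality and Theorem~\ref{thm:mgf} with $t=2(1-1/z)\ge8/5$ give the first bound.

For the second, let $a=\nu/2$ and let $f_a$ be the gamma density. Since $a-1\ge-1/2$ and $az\ge5/2$,
\[
H_2(x)=f_a(az)\int_0^\infty\Big(1+\frac w{az}\Big)^{a-1}e^{-w}\,dw\ge f_a(az)\int_0^\infty e^{-6w/5}\,dw=\frac56f_a(az).
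\]
Stirling's bound gives $f_a(az)\ge(ze^{1-z})^a/(e^{1/6}z\sqrt{\pi\nu})$, and $\frac65e^{1/6}\sqrt\pi<3$.
\end{proof}

\section{Computing the calibrated $p$-value in R}

The following function evaluates Eq.~(\ref{eq:H}) from the statistic and the table dimensions.

\begin{verbatim}
fun.chisq.envelope <- function(statistic, r, s)
{
  k <- 2:s
  max(pchisq(k * statistic / s, df = (r - 1) * (k - 1),
             lower.tail = FALSE))
}
\end{verbatim}

\end{document}
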